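# The exact run-away threshold of Gaussian threshold-linear networks with strong inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

In random networks of threshold-linear units, fluctuations can drive firing rates to infinity even when inhibition dominates. Mastrogiuseppe and Ostojic predicted the coupling $J_D$ at which this happens, by assuming stationarity and choosing one of a continuum of mean field solutions. We prove that their formula is the exact threshold of the time-dependent dynamics. The result holds for noiseless Gaussian networks with fixed row sums and positive input, in the limit of infinite size, when the ratio of mean inhibition to synaptic disorder exceeds a large absolute constant. From any i.i.d. Gaussian initial state of positive variance, activity stays bounded for $J<J_D$. It diverges for $J\ge J_D$, with growth exponent $J/J_D-1$. If in addition $J$ exceeds a large absolute multiple of the coupling that destabilizes the fixed point, the normalized auto-correlation converges to the predicted decaying profile, uniformly in the time lag. In that range, independent perturbations of the initial state, however small, lead to complete decorrelation.

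## Author Summary

Theories of irregular activity in recurrent networks usually assume that the statistics of the activity have settled, and then solve for them. When no solution is found, the network is said to run away. This reasoning shows neither that a network reaches the solution when it exists, nor that it diverges otherwise. We establish both statements for a Gaussian model with strong inhibition and strong coupling. The network must forget its past, which rules out frozen and repeating patterns. The feedback between mean activity and fluctuations then damps every oscillation of the population statistics.

## Introduction

Randomly connected rate units develop irregular activity once their coupling exceeds a critical value $J_C$ [1]. When firing rates are positive, the mean and the fluctuations of the activity act on each other [2, 3]. Mastrogiuseppe and Ostojic [4] found that in inhibition-dominated networks this interaction produces a second critical coupling $J_D$. Below it, inhibition contains the fluctuations. Above it, only saturation of the rates can do so.

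The value of $J_D$ was obtained from dynamical mean field (DMF) theory, as the point where a stationary solution ceases to exist. The same criterion is used in [2] and in the recent study [5]. It rests on two assumptions.

The first is that the statistics become stationary. The mean and variance could instead oscillate, or diverge although a stationary solution exists. Kadmon and Sompolinsky noted that no theory was available for the stability of the uniform mode in a fluctuating state [2].

The second is that the dynamics select the solution whose auto-correlation decays. The DMF equations also have frozen and periodic solutions, and the choice matters. As we shall see, the frozen and decaying solutions give thresholds whose ratio is unbounded as inhibition grows.

Here we prove both assumptions for the DMF equations of [4], when inhibition and coupling are sufficiently strong. We deduce that, for sufficiently strong inhibition, $J_D$ is the exact boundary between bounded and diverging activity. The initial mean and the initial positive variance are arbitrary.

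## Results

We study the network
$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}[x_j]_++I,\qquad J_{ij}=\frac{G}{\sqrt N}\Big(\Gamma_{ij}-\frac1N\sum_l\Gamma_{il}\Big)-\frac WN. \tag{1}$$
The $\Gamma_{ij}$ are independent standard Gaussians, $[x]_+=\max(x,0)$, and $I>0$. The offset of the activation function in [4] is absorbed in $I$. The initial currents are i.i.d. $\mathcal N(\mu_0,a_0^2)$ with $a_0>0$, independent of $\Gamma$.

Every row sums to $-W$. This is the Gaussian counterpart of the architecture of [4], in which each unit receives $C_E$ inputs of weight $J$ and $C_I$ inputs of weight $-gJ$. The correspondence is
$$G=J\sqrt{C_E+g^2C_I}=J/J_C,\qquad W=J(gC_I-C_E).$$
The ratio $\kappa=W/G$ measures the dominance of inhibition and does not depend on $J$.

As $N\to\infty$, the empirical statistics at fixed times converge to those of a Gaussian process $x(t)$ (see *Methods*). Its mean and covariance obey
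$$\dot\mu=-\mu-W\,\mathbb E[x(t)]_++I,$$
$$\Delta(t,s)=e^{-t-s}\Big(a_0^2+G^2\int_0^t\!\!\int_0^s e^{t'+s'}\operatorname{Cov}\big([x(t')]_+,[x(s')]_+\big)\,ds'dt'\Big). \tag{2}$$
These are the DMF equations of [4] without the assumption of stationarity. All our theorems concern (2), so the limit $N\to\infty$ precedes $t\to\infty$. We write
$$a(t)=\sqrt{\Delta(t,t)},\qquad k(t)=-\frac{\mu(t)}{a(t)},\qquad \rho(t,s)=\frac{\Delta(t,s)}{a(t)a(s)}.$$

### The second critical coupling

**The stationary prediction.** For standard Gaussians $Z,Z'$ of correlation $\rho$, let
$$m(k)=\mathbb E[Z-k]_+,\qquad f(\rho;k,l)=\operatorname{Cov}([Z-k]_+,[Z'-l]_+),$$
$$n(k)^2=f(1;k,k),\qquad B(k)^2=2\int_0^1f(\rho;k,k)\,d\rho=2\operatorname{Var}\big(\tfrac12[Z-k]_+^2\big)-2m(k)^2.$$
In this notation the prediction of [4] is
$$J_D=\frac{J_C}{B(k_D)},\qquad\text{where}\quad \kappa\,m(k_D)=k_DB(k_D). \tag{3}$$

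**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, Eq. (3) has a unique solution and the following holds for all $I>0$, $\mu_0\in\mathbb R$ and $a_0>0$.*

*(a) If $0<J<J_D$, then $\mu(t)$, $a(t)$ and the mean rate $\mathbb E[x(t)]_+$ are bounded.*

*(b) If $J\ge J_D$, then $a(t)$ and the mean rate tend to infinity, and*
$$\lim_{t\to\infty}\frac1t\log a(t)=\lim_{t\to\infty}\frac1t\log\mathbb E[x(t)]_+=\frac J{J_D}-1.$$

As $\kappa\to\infty$, one has $J_D/J_C\sim\frac13\kappa\log\kappa$. For comparison, neglect the input and consider frozen activity, $\rho\equiv1$. It solves the differential form of (2) with $\kappa m(k)=kn(k)$, and it grows as soon as $J/J_C>1/n(k)\sim\kappa/2$. Over most of the bounded phase, such growing patterns exist and the network avoids them.

### Selection of the fluctuating state

For $J_C<J<J_D$, let $K$ solve $GB(K)=1$. For $J\ge J_D$, let $K=k_D$. Set
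$$b_*=GB(K)=\max(1,J/J_D),\qquad \iota_*=Wm(K)-b_*K.$$
Then $\iota_*>0$ below $J_D$, and $\iota_*=0$ otherwise. Let $\rho_*$ solve
$$\ddot\rho_*=b_*^2\rho_*-G^2f(\rho_*;K,K),\qquad\rho_*(0)=1,\quad\dot\rho_*(0)=0. \tag{4}$$
This function decreases to zero on $[0,\infty)$.

**Theorem 2.** *There is an absolute constant $G_0$ such that, if $\kappa\ge\kappa_0$ and $J\ge G_0J_C$, then for all $I>0$, $\mu_0\in\mathbb R$ and $a_0>0$,*
$$k(t)\to K,\qquad \frac I{a(t)}\to\iota_*,\qquad \frac{\dot a(t)}{a(t)}\to b_*-1,\qquad \sup_{\tau\ge0}|\rho(t+\tau,t)-\rho_*(\tau)|\to0.$$

We take $\kappa_0$ large enough that $J_D>G_0J_C$. Below $J_D$, the limit is the stationary state computed in [4]. Above $J_D$, the activity becomes stationary after division by its growing amplitude. Uniformity in $\tau$ excludes aging.

**Corollary 3.** *Under the assumptions of Theorem 2, run the same network from two initial states. Let their coordinates form i.i.d. Gaussian pairs, with marginals $\mathcal N(\mu_0,a_0^2)$ and correlation $\theta\in[0,1)$. Then the mean field correlation between the two states tends to zero as $t\to\infty$.*

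**Outline of the proof.** In this parameter range $K$ is large, so few units are above threshold. The rates at two times are then almost uncorrelated, unless the currents have correlation very close to one. We first show that such close returns cannot persist (Proposition 5). This step uses the independence of the initial state and the connectivity, and it excludes the frozen and periodic solutions.

Once memory is short, an oscillation of the mean perturbs the growth rate of the variance only at second order, up to small errors. The perturbed growth rate acts back on the mean with gain at most $1+o(1)$. We show that this loop damps oscillations of every size.

## Discussion

For strong inhibition, the existence criterion of stationary DMF theory is a global stability criterion. The same calculation also gives the speed of divergence and the correlations of the diverging activity.

### Relation to previous works

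The family of stationary solutions, and the energy condition that singles out the decaying one, go back to [1]. The stability of these solutions was examined by a replica calculation in [6]. Formula (3) is due to [4]. Analogous formulas appear in [2] for independent weights and in [5] for balanced rows without mean inhibition. All three are derived under stationarity and compared with simulations. Recent calculations of asymptotic Lyapunov spectra also take the stationary state as an input [7].

Rigorous mean field limits in continuous time, such as [8, 9], concern finite time intervals. In discrete time the mean and variance obey a closed recursion [10, 11], so the selection problem does not arise. We know of no earlier proof that (3) is the threshold of the continuous-time dynamics.

The comparison of two copies of a network is a classical test of chaos [10]. The scaling $1-\rho\asymp K^{-2}$ used below is that of Hüsler and Reiss for Gaussian extremes [12].

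### Limits of the result

We have not computed $\kappa_0$ and $G_0$, and the proof makes them large. At fixed $g$ and fixed excitatory fraction, $\kappa$ grows as the square root of the in-degree. The typical simulations of [4] have $\kappa\approx0.8$ and are not covered. For $J_C<J<G_0J_C$ we prove boundedness but not convergence. We do not treat noise or finite saturation.

We also make no claim about sparse networks of fixed in-degree. For them (2) is an approximation, whose accuracy deteriorates under strong inhibition [4], and the exact theory is non-Gaussian [13].

## Methods

### Mean field limit

Gaussian differentiation gives $\partial_\rho f=\mathbb P(Z>k,Z'>l)$, and $\partial_\rho^2f$ is the joint density at $(k,l)$. Hence $f$ vanishes at $\rho=0$ and is increasing and strictly convex in $\rho$.

The Gaussian averages in (2) are locally Lipschitz in the means and covariances while the variances are positive, and $a(t)\ge a_0e^{-t}$. Picard iteration gives a unique solution, with $\Delta\ge0$. It is global because $[x]_+$ grows linearly.

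For completeness we recall why (2) describes (1). With probability tending to one, $\|\Gamma\|\le3\sqrt N$. On bounded time intervals, the Euler scheme of step $h$ then has error $O(h)$ in the norm $N^{-1/2}\|\cdot\|$, uniformly in $N$.

The scheme applies $\Gamma$ to finitely many centered rate vectors, each determined by the initial state and the earlier images. Orthonormalize these vectors successively. Their images are then independent standard Gaussian vectors, by the conditioning argument of [14]. The law of large numbers, uniform over bounded linear combinations of these vectors, shows by induction that the empirical statistics converge to the Euler discretization of (2). Now let $h\to0$. The same argument applies to two copies of the network.

### Gaussian integrals

Let $\varphi$ be the standard Gaussian density. The functions $m,n,B$ are strictly decreasing, since $\partial_kf(\rho;k,k)=-2\operatorname{Cov}(\mathbf 1_{Z>k},[Z'-k]_+)<0$ for $\rho>0$. Also $n\le1$ and $B(-\infty)=1$.

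The expansion $\mathbb E[Z-k]_+^j=j!\,\varphi(k)k^{-j-1}(1+O(k^{-2}))$ gives, as $k\to\infty$,
$$m\sim\frac{\varphi}{k^2},\qquad n^2\sim\frac{2\varphi}{k^3},\qquad B^2\sim\frac{12\varphi}{k^5},\qquad (\log m)',\ (\log n^2)',\ (\log B^2)'=-k+O(1/k). \tag{5}$$
Thus $kB/m$ is nonpositive for $k\le0$ and eventually increases to infinity. For large $\kappa$, the root $k_D$ is unique, and $\kappa m>kB$ for $k<k_D$. Moreover $k_D^2\sim4\log\kappa$ and $1/B(k_D)\sim\kappa k_D^2/12$. This proves the assertions about $k_D$, $\iota_*$ and the size of $J_D$. The frozen threshold follows from $m/(kn^2)\to1/2$.

Choosing $\kappa_0$ and $G_0$ large makes $K$ as large as we wish. We write
$$\ell=\log K,\qquad\varepsilon=K^{-2}.$$
The letters $c,C$ denote positive absolute constants. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$, uniformly in all other parameters. "Eventually" means after a time that may depend on all parameters and on the initial state.

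Define $r(\rho;k,l)=f(\rho;k,l)/(n(k)n(l))$. By convexity,
$$\rho\,\mathbb P(Z>k)\,\mathbb P(Z>l)\le r(\rho;k,l)\le\rho\qquad(0\le\rho\le1). \tag{6}$$
Its high-threshold limit is expressed through $\Lambda(x)=(1+|x|)e^{-|x|}$:
$$R(D,\lambda)=e^{-D/4}\,\mathbb E\Lambda\big(\lambda+\sqrt{D/2}\,Z\big)=\frac2\pi\int_{\mathbb R}\frac{e^{-D(1+\omega^2)/4}\cos\omega\lambda}{(1+\omega^2)^2}\,d\omega.$$
The function $R(D)=R(D,0)$ is convex and decreasing, and $\tau\mapsto R(\tau^2/2)$ is positive definite. Direct integration gives
$$R(0)=1,\quad R'(0)=-\tfrac12,\quad\int_0^\infty R=3,\quad\nu:=\int_0^\infty R(\tau^2/2)\,d\tau=\tfrac83\sqrt{2/\pi}=2.1276\ldots \tag{7}$$
We also have
$$\Lambda(\lambda)R(D)\le R(D,\lambda)\le R(D). \tag{8}$$
The upper bound is clear from the integral. The lower bound follows from $\Lambda(\lambda+x)+\Lambda(\lambda-x)\ge2\Lambda(\lambda)\Lambda(x)$. By symmetry take $\lambda\ge x\ge0$, where this reads $(1+\lambda)(\cosh x-\Lambda(x))\ge x\sinh x$. The worst case $\lambda=x$ reduces to $e^{2x}\ge1+2x+2x^2$.

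Finally, every finite signed measure $\pi$ on an interval of length $L$ satisfies
$$\iint\Lambda(x-x')\,d\pi(x)\,d\pi(x')\ge\frac{\pi(\mathbb R)^2}{1+L/4}. \tag{9}$$
Indeed, the left side is $\|e^{-|\cdot|}*\pi\|_2^2$. Let $w$ equal $1/2$ on the interval and $e^{-d}$ at distance $d$ outside it. Then $e^{-|\cdot|}*w=1$ on the interval and $\|w\|_2^2=1+L/4$. The Cauchy–Schwarz inequality gives (9).

**Lemma 1.** *Let $|k-K|,|l-K|\le\ell^2/K$ and $0\le\rho\le1$. Put $D=K^2(1-\rho)$, $h=(k+l)/2$ and $\lambda=K(k-l)/2$. Then:*

1. *$r(\rho;k,l)=(1+O(1/K))R(D,\lambda)$ for $D\le\ell^8$;*
2. *$r+|\partial_Dr|\le Ce^{-D/5}$;*
3. *$|r(\rho;k,l)-r(\rho;K,K)|\le Ce^{-D/5}(\lambda^2+|h-K|/K)$.*

*Proof.* Put $d=(k-l)/2$ and $\alpha^2=(1+\rho)/2$. Integrating over $Z+Z'$ at fixed $Z-Z'$ gives
$$\mathbb E[Z-k]_+[Z'-l]_+=\frac{2\varphi(h)}{h^3}\exp\Big(-\frac{h^2(1-\rho)}{2(1+\rho)}\Big)\,\mathbb E\Psi\Big(hd+h\sqrt{\tfrac{1-\rho}2}\,Z\Big),$$
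$$\Psi(x)=\frac1{2\alpha}\int_{|x|}^\infty(y^2-x^2)\exp\Big(-\frac y{\alpha^2}-\frac{y^2}{2\alpha^2h^2}\Big)dy.$$
Apply this at $\rho=1$ and use $\varphi(k)\varphi(l)=\varphi(h)^2e^{-d^2}$. We find that $n(k)n(l)$ equals $2\varphi(h)h^{-3}$ times a factor $1+O(1/K)$. This factor has $h$-derivative $O(1/K)$ and first two $d$-derivatives $O(1)$. The centering term $m(k)m(l)/(n(k)n(l))$ and its first two derivatives are $O(e^{-K^2/3})$.

For $D\le\ell^8$ and $|x|\le\ell^{10}$ we have $\Psi(x)=(1+O(1/K))\Lambda(x)$. Larger arguments have probability at most $e^{-c\ell^{12}}$, whereas $\mathbb E\Lambda(\lambda+\sqrt{D/2}\,Z)\ge e^{-C\ell^4}$. This proves part 1.

The function $\Psi$ is even. The functions $\Psi,\Psi',\Psi'',x\Psi'$ and $h^3\partial_h\Psi$ are uniformly bounded. Therefore $r$, $K|\partial_hr|$ and $K^{-2}|\partial_d^2r|$ are at most $Ce^{-D/5}$. Since $r$ is even in $d$, part 3 follows. The bound $\partial_\rho f\le\mathbb P(\alpha Z>h)$ completes part 2. ∎

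### Normalized dynamics

Put
$$M=Wm(k),\qquad H=Gn(k),\qquad\beta=M/H,\qquad\iota=I/a.$$
A star on $M,H,\beta$ denotes evaluation at $K$.

Regard $y(t)=e^t(x(t)-\mu(t))$ as a vector in $L^2$. Let $A=\|y\|$, $V=\log A$ and $z=y/A$. By (2), $\dot y=HA\xi$, where the unit vectors $\xi(t)$ are orthogonal to $y(0)$ and
$$\langle\xi(t),\xi(s)\rangle=r(t,s):=r(\rho(t,s);k(t),k(s))\ge0.$$
In particular, $\langle y(t),y(s)\rangle$ is nondecreasing in each argument, and
$$\|y(t)-y(s)\|^2\le A(t)^2-A(s)^2\qquad(t\ge s). \tag{10}$$

Let $q=\langle\xi,z\rangle$, which lies in $(0,1]$ for $t>0$. Let $b=Hq=\dot V=1+\dot a/a$. Then
$$\dot k=M-bk-\iota,\qquad\dot\iota=(1-b)\iota. \tag{11}$$

We use two further clocks, $\sigma=\int_0^tH\,dt'$ and $u=K\sigma$, and the scaled variables
$$p=Kq,\qquad\lambda=K(k-K)/2,\qquad D(u,v)=K^2(1-\rho(u,v)).$$
Since $\|dz/d\sigma\|\le1$, we have $D(u,v)\le(u-v)^2/2$. Also $dV/du=\varepsilon p$. Expanding $\langle\xi_u,y_u\rangle$, $\langle y_u,y_v\rangle$ and $\|y_u-y_v\|^2-(A_u-A_v)^2$ gives three exact identities:
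$$p(u)=\int_0^u\frac{A_v}{A_u}\,r(u,v)\,dv, \tag{12}$$
$$\rho(u,v)=\frac{A_0^2}{A_uA_v}+\varepsilon\int_0^u\!\!\int_0^v\frac{A_{u'}A_{v'}}{A_uA_v}\,r(u',v')\,dv'du', \tag{13}$$
$$D(u,v)=\frac12\int_v^u\!\!\int_v^u\frac{A_{u'}A_{v'}}{A_uA_v}\big(r(u',v')-\varepsilon p(u')p(v')\big)\,dv'du'. \tag{14}$$

The expected limit of $p$ is $p_*=KB(K)/n(K)=\sqrt6+o(1)$. We have $b_*=H_*p_*/K$ and $M_*=b_*K+\iota_*$. Hence $\beta_*\ge p_*$, with equality for $J\ge J_D$. For $|\lambda|\le\ell^2/2$, Eq. (5) gives
$$\partial_\lambda\log M=-2+O(1/K),\qquad\partial_\lambda\log H,\ \partial_\lambda\log\beta=-1+O(1/K). \tag{15}$$

### A priori bounds

**Lemma 2.** *If $Q\ge1$ and $k\le Q$ on a $\sigma$-interval of length $1/Q$, then $V$ increases there by at least $cQ^{-4}$.*

*Proof.* Any two times in the interval have $\rho\ge1-1/(2Q^2)$. Divide the range of $k$ into at most $CQ^2$ cells: one cell below a large absolute constant, and cells of width $1/Q$ above it. By (6), and by Lemma 1 applied at the level of the cell, $r\ge c$ for two times in the same cell. Cauchy–Schwarz gives $\iint r\,d\sigma\,d\sigma'\ge cQ^{-4}$. Now use (10). ∎

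**Lemma 3.** *Suppose that eventually $q\le q_1$. If $k_1$ exceeds a large absolute constant and $q_1H(k_1)\le1/2$, then*
$$\liminf_{t\to\infty}\iota\ge\beta(k_1)/q_1-k_1.$$

*Proof.* Put $\gamma=\beta(k_1)/q_1$. We may assume $\gamma>k_1$. Consider the locally Lipschitz function $U=a(\gamma-\min(k,k_1))-I$.

For $k<k_1$, we have $\beta(k)\ge\beta(k_1)$ by (5), so $\dot U+U=a(\gamma b-M)\le0$. For $k\ge k_1$, we have $b\le1/2$, so $\dot U\le-(U+I)/2$ almost everywhere. Hence $\limsup U\le0$. Since $U\ge a(\gamma-k_1)-I$, the claim follows. ∎

This already proves Theorem 1(a) for $G\le G_0$. Take $q_1=1$, fix a large $k_1$ with $G_0n(k_1)\le1/2$, and increase $\kappa_0$ until $\beta(k_1)>k_1$. Then $a$ is bounded. Since $\mu\le\max(\mu_0,I)$, the mean rate is bounded, and then so is $\mu$.

The rest of Theorem 1 follows from Theorem 2, because the mean rate equals $a\,m(k)$. From now on we assume $G\ge G_0$.

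Lemma 3 also gives a dichotomy. If eventually $p\le p_1$, where $1\le p_1\le K$, then
$$\text{either eventually }H\ge H_*/p_1,\qquad\text{or }\ \beta_*\le Cp_1^2. \tag{16}$$
For $J\ge J_D$ the second alternative holds. For $J<J_D$, define $k_1$ by $H(k_1)=K/(2p_1)\ge H_*/p_1$. Then $k_1=K+O(\ell/K)$, and Lemma 3 gives $\liminf\iota\ge2M(k_1)-k_1$. If $M(k_1)>k_1$, Eq. (11) eventually forces $k\le k_1$. Otherwise $\beta(k_1)\le3p_1$, and (15) gives $\beta_*\le Cp_1^2$.

**Lemma 4.** *The function $\iota$ is bounded, $V\to\infty$, and eventually*
$$|\lambda|\le C\ell,\qquad\int_0^\sigma A\,d\sigma'\le CK^3A(\sigma).$$

*Proof.* Apply (16) with $p_1=K$. The first alternative gives $\lambda\le C\ell$. In the second, there is $k_2=K+O(\ell/K)$ above which $\beta(k)\le k^{-4}$. There,
$$\frac{dk}{d\sigma}\le k^{-4}-k\frac{dV}{d\sigma}.$$
By Lemma 2, starting from a value $k$, a $\sigma$-interval of length $1/(k+1)$ spent above $k_2$ lowers that value by at least $ck^{-3}$. So $k$ is bounded above, $\sigma\to\infty$, and eventually $k\le k_2+1/K$.

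In both cases, eventually $\lambda\le C\ell$. Lemma 2 with $Q=2K$ then gives $V\to\infty$ and the integral bound.

Choose $k_3=K-O(\ell/K)$ with $H(k_3)\ge K^{10}$, and put $\iota_1=M(k_3)+2K$. Consider a late time interval on which $\iota\ge\iota_1$. There $\dot k\le-2K$ whenever $k\ge k_3$, so $k\le k_3$ after the first unit of time. During a further time $t$, Lemma 2 shows that $V$ gains at least $2t-1$.

Since $d\log\iota=dt-dV$, the interval is finite, and $\iota$ grows on it by at most a factor $e^2$. Thus eventually $\iota\le e^2\iota_1\le K^CM_*$.

For a large constant $C'$ and $k\le K-C'\ell/K$, we now have $M\ge4\iota$ and $M\ge4bk$. Hence $\dot k\ge M/2$ there, which proves the lower bound on $\lambda$. ∎

### Loss of memory

**Proposition 5.** *Let $\delta=\ell/K$. For all sufficiently large $t$, and all $s$ with $V(s)\le V(t)-30\delta$,*
$$\|z(t)-z(s)\|>\delta\qquad\text{and}\qquad r(t,s)\le K^{-30}.$$

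*Proof.* In this proof we use $V$ as time, so that $A(t)=e^t$. Monotonicity of $\langle y(t),y(s)\rangle$ gives
$$\rho(t,s)\ge e^{-|t-s|},\qquad\|z(t)-z(s)\|^2\le2|t-s|. \tag{17}$$

Fix $s_0$ beyond which Lemma 4 holds. Call a pair of times *negligible* if $r\le K^{-30}$. By Lemma 1, a pair $t,s\ge s_0$ with $\|z(t)-z(s)\|>\delta$ is negligible.

Say that $s$ is *forgotten at* $t^\circ$ if every pair $(t,s')$ with $t\ge t^\circ$ and $s'\le s$ is negligible. This requires $t^\circ>s$. For $s\ge s_0$ it implies
$$\rho(t,s)\le e^{t^\circ-t}\rho(t^\circ,s)+K^{-20}\qquad\text{for all }t. \tag{18}$$
For $t\le t^\circ$ this is monotonicity. For $t>t^\circ$ it follows from (13) and the integral bound of Lemma 4.

*Step 1: every time is eventually forgotten.* Let $\bar\rho(s)=\limsup_{t\to\infty}\rho(t,s)$. From (6), (13) and Lemma 4,
$$\bar\rho(s)\le CK^3\int_0^{\sigma(s)}\bar\rho\,d\sigma.$$
Gronwall's lemma gives $\bar\rho=0$. By (17), the convergence is uniform for bounded $s$. Since $r\le\rho$, the time $s_0$ is forgotten at some $t_0$.

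*Step 2: advancing the forgotten region.* Put $h=10^{-3}$ and $s_j=s_0+jh$. Given $t_j$, call $j$ *tight* if $\rho(t_j,s_j)\ge e^{-h}$, and define
$$t_{j+1}=t_j+2\delta+h\,\mathbf 1_{\{j\text{ tight}\}}.$$
We claim that $s_j$ is forgotten at $t_j$. Assume this for $j$, and take $s\in[s_j,s_{j+1}]$ and $t\ge t_{j+1}$. Equations (17) and (18) give
$$\rho(s,s_j)\ge e^{-h},\qquad\rho(t,s_j)\le e^{-h-2\delta}+K^{-20}.$$
Therefore $\|z(t)-z(s)\|>\delta$, which proves the claim for $j+1$.

The delays $P_j=t_j-s_j$ are positive and satisfy
$$P_{j+1}=P_j+2\delta-h\,\mathbf 1_{\{j\text{ not tight}\}}.$$
So the indices that are not tight have upper density at most $2\delta/h=o(1)$.

*Step 3: some delay is short.* Let $i(j)$ be the index with $s_{i(j)}\le t_j<s_{i(j)+1}$. This map is injective on tight indices, and $i(j)\le2j$ for large $j$. By the density bound, there is a tight $j$ for which $i=i(j)$ is also tight.

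Consecutive vectors in the list $z(s_j),z(t_j),z(s_i),z(t_i)$ are then within $\sqrt{2h}$ of each other. Hence $\rho(t_i,s_j)\ge1-9h$. Comparison with (18) gives $t_i\le t_j+10h$, so $P_i\le11h$.

*Step 4: the delays stay short.* If $s-d\ge s_0$ is forgotten at $s$, then for $t\ge s$,
$$\|z(t)-z(s)\|\ge\rho(s,s-d)-\rho(t,s-d)\ge e^{-d}(1-e^{s-t})-K^{-20}. \tag{19}$$

We prove that $P_l\le2$ for all $l\ge i$. This holds for $l\le i+2/h$, since each step adds at most $2\delta$. For $l\ge i+2/h$, the induction hypothesis shows that $s_l-2$ is forgotten at $s_l$. If $P_l>1$, Eq. (19) gives $\|z(t_l)-z(s_l)\|>0.08>\sqrt{2h}$. Then $l$ is not tight and $P_{l+1}<P_l$. If $P_l\le1$, then $P_{l+1}\le2$ directly.

Thus $s-3$ is forgotten at $s$ for all large $s$. For these $s$, Eq. (19) with $d=3$ proves the proposition, since $30e^{-3}>1$. Step 1 covers the remaining bounded range of $s$. ∎

### Damping of population oscillations

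We now work in the clock $u$. Put $T=\ell^4$, and define
$$L=\limsup_{u\to\infty}\ \operatorname*{osc}_{[u-T,u]}\lambda,\qquad p^+=\limsup p,\qquad p^-=\liminf p.$$
Lemma 4 gives $L\le C\ell$. Our aim is to show that $L=o(1)$. The estimates below hold for large $u$, with $\tau=u-v\ge0$.

**Short lags.** In $q=\langle\xi,y\rangle/A$, split $y$ at a $V$-lag of $30\delta$. Proposition 5 and (10) give $q\le\sqrt{60\delta}+K^{-20}$. Thus $\varepsilon p^2=O(\delta)$.

For $\tau\le T$, the weights in (14) are $1+O(T/K)$. Hence
$$D(u,v)=S(u,v)+O(K^{-1/2}),\qquad S(u,v)=\frac12\iint_{[v,u]^2}r. \tag{20}$$
By Lemma 1, (8) and $D\le\tau^2/2$,
$$r(u,v)\ge(1-O(1/K))\,R(\tau^2/2)\,\Lambda(\lambda_u-\lambda_v). \tag{21}$$

Inequality (9) says that $\Lambda(x-x')-(1+L/4)^{-1}$ is positive semidefinite on any interval of length $L$. We multiply by the positive definite kernel $R(\tau^2/2)$ and apply the Schur product theorem. By (7), $\int_0^\tau(\tau-s)R(s^2/2)\,ds\ge[\nu\tau-3]_+$. Therefore
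$$S(u,v)\ge(1-O(1/K))\frac{[\nu\tau-3]_+}{1+L/4}\qquad(\tau\le T). \tag{22}$$

**Long lags.** We claim that
$$D(u,v)\ge\ell^2/2\quad\text{and}\quad r(u,v)\le K^{-30}\qquad(\tau\ge T). \tag{23}$$
Proposition 5 covers $V_u-V_v\ge30\delta$. Otherwise use $A_u-A_v\le\langle y_u-y_v,y_u\rangle/A_u$, and split the last factor $y_u$ at the time where $V=V_v-30\delta$. Proposition 5 and (10) yield
$$A_u-A_v\le C\sqrt\delta\,\|y_u-y_v\|+K^{-20}A_u.$$
The negative term in (14) is thus at most $o(1)$ times the positive term, plus $o(1)$. It follows that $D(u,v)\ge cS(u,u-T)-o(1)\ge c\ell^3$. Lemma 1 now gives (23).

**The growth rate.** By (12), (23) and Lemma 4,
$$p(u)=(1+O(T/K))\int_{u-T}^ur(u,v)\,dv+O(K^{-20}), \tag{24}$$
where the last term is nonnegative. Equation (21) gives a lower bound on this integral. Equations (8), (20) and (22) give an upper bound. Using (7), we obtain
$$p^-\ge(1-o(1))\,\nu(1+L)e^{-L},\qquad p^+\le\frac3\nu\Big(2+\frac L4\Big)+o(1). \tag{25}$$

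**The response of the mean.** Equation (11) becomes
$$2\frac{d\lambda}{du}=\beta(1-F),\qquad F=\frac{pk}{K\beta}+\frac\iota M. \tag{26}$$
By (22) and (24), $\int_{u-2}^up\ge c/\ell$. Also $2\,d\lambda/du\le\beta-p/2$. For a small constant $c'$, an interval of length 2 on which $\beta\le c'/\ell$ therefore lowers $\lambda$ by at least $c/\ell$. On a shorter such interval, $\lambda$ rises by at most 1. It follows that eventually $\beta\ge c/\ell$.

Now apply (16) with $p_1=C\ell$, as (25) permits. In the second alternative, use $H/H_*=(1+o(1))\beta/\beta_*$. In both cases,
$$H\ge\frac{cH_*}{\ell^3},\qquad\Big|\frac{d\log\iota}{du}\Big|\le\frac{b_*+b}{KH}\le K^{-3/2}. \tag{27}$$

Outside $|\lambda|\le\ell^2/2$, extend $\log(k/\beta)$ and $\log M$ affinely in $\lambda$, with slopes $1$ and $-2$. This does not affect the trajectory at late times. By (15), $\partial_\lambda\log F\ge1-C/K$. So $F=1$ has a unique root $\bar\lambda(p,\iota)$. This root decreases in both arguments, and is $(1+C/K)$-Lipschitz in $\log p$ and in $\log\iota$.

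If $|\lambda-\bar\lambda|\ge x\in(0,1]$, Eq. (26) moves $\lambda$ toward $\bar\lambda$ at speed at least $cx/\ell$. Hence, for any function $\zeta$ with eventually $|d\zeta/du|\le\omega\le1/K$,
$$\zeta\ge\bar\lambda(p,\iota)\text{ eventually}\quad\Longrightarrow\quad\limsup(\lambda-\zeta)\le C\ell\omega. \tag{28}$$
The symmetric lower bound also holds.

Apply these bounds to $\zeta=\bar\lambda(p_1,\iota(u))$, with a constant $p_1$ just below $p^-$ or just above $p^+$. By (27), these functions vary by $o(1)$ over a time $T$. Since $\log(p^+/p^-)\le C\ell$, we obtain
$$L\le\log(p^+/p^-)+o(1). \tag{29}$$

**Large oscillations.** Insert (25) into (29). The factors $e^L$ cancel, leaving
$$\nu^2(1+L)\le(1+o(1))(6+3L/4).$$
Since $\nu^2=4.527\ldots$, this gives $L\le0.39+o(1)<0.4$. Equation (25) then gives $p^->1.99$.

**Moderate oscillations.** For $\tau\le T$, let $Y(\tau)$ be the difference between the upper and lower limits of $r(u,u-\tau)$ as $u\to\infty$. Put $X(\tau)=\int_0^\tau(\tau-s)Y(s)\,ds$.

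By (20) and Fatou's lemma, the upper and lower limits of $D(u,u-\tau)$ differ by at most $X(\tau)+O(K^{-1/2})$. By (22), both are at least $D^-(\tau)-O(K^{-1/2})$, where $D^-(\tau)=[\nu\tau-3]_+/1.1$. Using Lemma 1, (8), the convexity of $R$ and $1-\Lambda(L)\le L^2/2$, we find
$$X''=Y\le\tfrac12L^2R(D^-)+|R'(D^-)|X+O(K^{-1/2}). \tag{30}$$

Up to $\tau_1=3/\nu<\sqrt2$, we have $R(D^-)=1$ and $|R'(D^-)|=1/2$. Comparison with the resulting linear equation gives
$$X(\tau_1)\le1.09\,\tfrac{L^2}2+o(1),\qquad X'(\tau_1)\le1.67\,\tfrac{L^2}2+o(1).$$
The two constants bound $2(\cosh1-1)$ and $\sqrt2\sinh1$.

Beyond $\tau_1$, convexity gives $X(\tau)\le X(\tau_1)+(\tau-\tau_1)X'(\tau)$. By (7),
$$\int_{\tau_1}^\infty R(D^-)=\frac{3.3}\nu<1.56,\quad\int_{\tau_1}^\infty|R'(D^-)|=\frac{1.1}\nu<0.52,\quad\int_{\tau_1}^\infty(\tau-\tau_1)|R'(D^-)|=\frac{3.63}{\nu^2}<0.81.$$
Gronwall's lemma applied to (30) gives
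$$X'(T)\le(1.67+1.56+0.52\cdot1.09)\,e^{0.81}\,\tfrac{L^2}2+o(1)\le4.3L^2+o(1).$$

By (24), $p^+-p^-\le X'(T)+o(1)$. With (29) and $L<0.4$, this yields
$$L\le\frac{4.3}{1.99}L^2+o(1)\le0.87L+o(1).$$
Therefore $L=o(1)$.

### Convergence to the stationary solution

It remains to show that the errors vanish as $t\to\infty$ at fixed large $K$.

**The reference profile.** Measure lags in the clock $u=KH_*t$, and write $r_K(\rho)=r(\rho;K,K)$. Equation (4) and its first integral are
$$\rho_*''=\varepsilon^2p_*^2\rho_*-\varepsilon r_K(\rho_*),\qquad(\rho_*')^2=2\varepsilon\Big(\rho_*^2\int_0^1r_K-\int_0^{\rho_*}r_K\Big).$$
Since $r_K(\rho)/\rho$ is strictly increasing, $\rho_*''(0)<0$ and $\rho_*$ decreases to zero at an exponential rate.

Put $D_*=K^2(1-\rho_*)$. The first integral and Lemma 1 give $(D_*')^2\ge c\min(D_*,1)$ while $D_*\le K$. Thus $D_*(\tau)\ge c\min(\tau,T)-C$.

Inverting the linear part of the equation gives
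$$\rho_*=\mathcal G*r_K(\rho_*),\qquad\mathcal G(\tau)=\frac{e^{-\varepsilon p_*|\tau|}}{2p_*}. \tag{31}$$
This is (13) with $A_u=e^{\varepsilon p_*u}$, with lower limits $-\infty$, and without the initial term. Identities (12) and (14) follow from it in the same form.

**Comparison of the correlations.** Define
$$E=\limsup|p-p_*|,\qquad\Omega=\limsup|\lambda|,\qquad\Xi=L^2+\varepsilon\Omega+\varepsilon T^3E.$$
From now on, let
$$X(\tau)=\limsup_{u\to\infty}|D(u,u-\tau)-D_*(\tau)|,\qquad Y(\tau)=\limsup_{u\to\infty}|r(u,u-\tau)-r_K(\rho_*(\tau))|,$$
and let $\bar X=\sup X\le K^2$. Lemma 1 and the lower bounds on $D$ and $D_*$ give
$$Y(\tau)\le Ce^{-c\tau}(X(\tau)+\Xi)\quad(\tau\le T),\qquad Y(\tau)\le K^{-30}(\bar X+\Omega)\quad(\tau>T).$$

We now subtract from each of (12)–(14) its stationary version and take upper limits. Eventually $p,p_*\ge1$. So the weights $A_{u-s}/A_u$ are at most $e^{-\varepsilon s}$ at late times, and they differ asymptotically from the stationary weights by at most $\varepsilon sEe^{-\varepsilon s}$. Any bounded initial time interval contributes nothing in the limit.

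From (14), for $\tau\le T$,
$$X(\tau)\le2\int_0^\tau(\tau-s)Y(s)\,ds+C\varepsilon T^3E.$$
Gronwall's lemma for $X/(1+\tau)$ gives $X(\tau)\le C(1+\tau)\Xi$. Hence $Y(\tau)\le Ce^{-c\tau}\Xi$ on $[0,T]$.

From (13), $\bar X\le CK^4(E+\sup Y)$. Absorbing the term $CK^{-26}\bar X$ gives
$$\bar X\le CK^4(E+\Xi). \tag{32}$$

From (12),
$$E\le\int_0^\infty e^{-\varepsilon\tau}\big(Y(\tau)+\varepsilon\tau E\,r_K(\rho_*(\tau))\big)\,d\tau\le C\Xi+K^{-28}(\bar X+\Omega)+C\varepsilon E.$$
After inserting (32), the terms in $E$ can be absorbed on the left. Thus $E\le C(L^2+\varepsilon\Omega)$. Since $L=o(1)$ and $L\le2\Omega\le C\ell$,
$$E=o(1)\qquad\text{and}\qquad E\le o(1)\,\Omega. \tag{33}$$

**Comparison of the means.** Let $\zeta(u)=\bar\lambda(p_*,\iota(u))$. This is a strictly decreasing function of $\iota$ that vanishes at $\iota_*$. Put $\Omega'=\limsup|\zeta|$ and $\Theta=\limsup|\lambda-\zeta|$. Both are finite by Lemma 4.

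Let $w\le1$ be the value of $\iota/M$ at $\lambda=\zeta$. Implicit differentiation gives $|d\zeta/du|\le2w|1-b|/(KH)$. By (15) and (27),
$$\frac{|b-b_*|}{KH}=\varepsilon\Big|p-p_*\frac{H_*}H\Big|\le K^{-3/2}\big(|p-p_*|+|\lambda|\big),\qquad\frac{b_*-1}{KH}\le K^{-3/2}.$$
If $b_*>1$, then $\iota_*=0$, and $F=1$ gives $w=1-e^{(1+o(1))\zeta}\le2|\zeta|$. So in every case
$$\limsup|d\zeta/du|\le CK^{-3/2}(E+\Omega+\Omega').$$
Apply (28) and its symmetric version to $\zeta\pm CE'$, and let $E'\downarrow E$. This gives
$$\Theta\le CE+o(1)(\Omega+\Omega'). \tag{34}$$

Next, $\log(b/b_*)=\log(p/p_*)-(1+o(1))\lambda$. Fix $x>\Theta+CE$ and consider late times.

- If $\zeta\le-x$, then $b$ exceeds $b_*\ge1$ by a fixed amount. So $\iota$ decreases exponentially in $t$.
- If $\zeta\ge x$, then $\iota<\iota_*$, which forces $b_*=1$. Here $b$ lies below 1 by a fixed amount. So $\iota$ increases exponentially in $t$.

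The trajectory therefore ends in the region $|\zeta|\le x$, which shows that $\Omega'\le\Theta+CE$. Also $\Omega\le\Omega'+\Theta$. With (34) and (33),
$$\Omega+\Omega'\le CE\le o(1)\,\Omega.$$
For large $K$ this forces $\Omega=\Omega'=E=0$. Hence $k\to K$, $\iota\to\iota_*$ and $b\to b_*$.

**Uniformity in the lag.** By (32), $\bar X=0$. Since $\rho$ is Lipschitz in $u$, it converges to $\rho_*$ uniformly on bounded lags.

Let $\rho^\infty$ be the upper limit of $\rho(u,v)$ as both $v$ and $u-v$ tend to infinity. For such pairs, (23), Lemma 1 and convexity give $r\le2K^{-30}\rho$. Equation (13) then gives $\rho^\infty\le2K^{-28}\rho^\infty$, so $\rho^\infty=0$.

The convergence is therefore uniform in the lag. Since $du/dt\to KH_*$, it also holds in the original time. This proves Theorem 2 and completes Theorem 1. ∎

### Two copies of the network

The cross-correlation $\rho_{12}$ solves (13), with $A_0^2$ replaced by $\theta A_0^2$ and with $r$ evaluated at $\rho_{12}$. Convexity gives $r(\theta\rho;k,l)\le\theta r(\rho;k,l)$. Picard iteration then shows that $0\le\rho_{12}\le\theta\rho$.

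For $\tau\in\mathbb R$, let $\chi(\tau)=\limsup_{u\to\infty}\rho_{12}(u+\tau,u)$. By Theorem 2 and Fatou's lemma,
$$0\le\chi\le\theta\rho_*,\qquad\chi\le\mathcal G*r_K(\chi).$$
Multiply the second inequality by $r_K(\rho_*)$ and integrate. Equation (31) gives
$$\int\chi\,r_K(\rho_*)\le\int\rho_*\,r_K(\chi).$$
Since $r_K(\rho)/\rho$ is strictly increasing, the left integrand exceeds the right one wherever $\chi>0$. Thus $\chi=0$ almost everywhere. The convolution inequality then gives $\chi(0)=0$, which is Corollary 3. ∎
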